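# A trichotomy for history-based monitoring of first-order policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor for an online trading system must decide after every transaction whether the history so far obeys a policy, preferably without reading that history again. We determine for which systems this can be done for every fixed policy of first-order logic with timestamps and equality of data. A system is modelled as a class of histories that is closed under deleting sessions and renaming values, and has a bounded number of values per session. If some permutation never appears as the order in which values recur, then every policy has a monitor that takes *constant amortised time* per session, counting dictionary operations at unit cost, and memory linear in the number of distinct values. Otherwise, under the Exponential Time Hypothesis, no single polynomial bounds the time needed for all policies.

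A second pattern, the long cyclic repetition of many distinct sessions, governs memory and expressive power. If it is avoided, then Kamp's theorem holds: every policy can be written in guarded past-time temporal logic and monitored in memory polynomial in the number of values. Otherwise Kamp's theorem fails, and for every $k$ some policy needs more than $k$-fold exponential memory. This second dichotomy extends to sessions of unbounded size when the class is also closed under deleting values.

## 1 Introduction

Whether to trade with a stranger is often decided from a record of that stranger's earlier transactions. Bauer, Goré and Tiu [3] proposed stating such decisions as policies in a past-time temporal logic with guarded quantifiers, and showed that a fixed policy can be checked against a history in polynomial time. They left for future work the construction of online monitors, which react to a new session without reprocessing the old ones.

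For propositional policies such monitors are well known [19]. With data, the standard method is to keep one table for each subformula [13, 2], and it has two limitations. The tables have polynomial size, with a degree that depends on the policy, and a single session may change many entries. Also, the method does not reach every first-order property of histories, because Kamp's theorem on the equivalence of temporal and first-order logic [20] fails in the presence of data [1, 26].

Here we ask which properties of the *monitored system* remove these limitations for all first-order policies at once. Throughout, data are compared only for equality, and a system is a class of histories closed under deleting sessions and renaming values. Two ideas underlie the answer.

*The order in which values recur.* Items that were paid for in one order are posted in another, and the two orders define a permutation. A seller who works through a few queues may have an unbounded backlog, but cannot produce every permutation. Whether all permutations occur determines the time needed for monitoring.

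*The repetition of sessions.* A seller who posts items in any order produces every permutation, but still does not run through a long list of different sessions again and again. Whether such cycles occur determines both the memory needed and the adequacy of temporal logic.

The following points distinguish our results from earlier work.

- For sessions with boundedly many values, we show that avoiding any one permutation gives every fixed first-order policy a monitor with constant amortised time per session, given a unit-cost dictionary. Linear-time checking of a single finished input was known for such structures [8]. We obtain the verdicts for *all prefixes*, online, within the same bound.
- This is best possible in two senses. Under the Exponential Time Hypothesis, no other class with bounded sessions admits even a common polynomial bound. Unconditionally, "amortised" cannot be replaced by "worst-case".
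- Among classes that have bounded sessions or are closed under deleting values, we characterise those on which Kamp's theorem holds. The language with positive guards of [3] is expressively complete exactly when all first-order policies can be monitored in polynomial memory. On the remaining classes, no tower of exponentials of fixed height suffices.

The rest of the paper is organised as follows. Section 2 defines the languages and the two patterns, and Section 3 gives examples. Section 4 presents the constant-time monitor and the lower bounds on time. Section 5 treats memory and expressive completeness. Section 6 concludes and discusses related work. The Appendix contains the detailed proofs.

## 2 The policy languages: definitions and notation

Fix a finite set of predicate symbols and a countably infinite set of *values*. An *event* is an expression $p(c_1,\dots,c_k)$ whose arguments are values. A *session* is a finite set of events, and a *history* is a nonempty list $h=h_1\cdots h_n$ of sessions. We write $V(h)$ for the set of values occurring in $h$, and $d$ for $|V(h)|$. The *width* of $h$ is the largest number of values in one session. The *restriction* $h|A$ to a set $A$ of values is obtained by deleting every event with an argument outside $A$.

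**Definition 1.** A *timestamp policy* is a sentence of two-sorted first-order logic with atoms $p(t,\vec x)$, $t<t'$, $t=t'$ and $x=y$. Time variables range over $\{1,\dots,n\}$ and data variables over $V(h)$. The atom $p(t,\vec x)$ means $p(\vec x)\in h_t$.

The language $PTLTL^{FO}$ of [3], with equality as its only interpreted symbol, has the grammar
$$\psi ::= p(\vec x)\mid x=y\mid \neg\psi\mid\psi\wedge\psi\mid \mathbf X^{-1}\psi\mid \psi\,\mathbf S\,\psi\mid \forall\vec x:p.\ \psi .$$
Here $\mathbf X^{-1}$ is "previously", $\mathbf S$ is "since", and $\mathbf F^{-1}\psi$ abbreviates $\top\,\mathbf S\,\psi$. The quantifier ranges over the $p$-events of the current session. A policy is a closed formula, evaluated at the last session.

The extension $PTLTL^{FO+}$ allows *positive guards*, such as $\mathbf F^{-1}p(\vec x)$. Their solutions consist of values already seen [3, Section 7]. This language is therefore equivalent to $PTLTL^{FO}$ with a quantifier that ranges, at position $i$, over $V(h_1\cdots h_i)$, and we use it in that form. Policies in both languages translate directly into timestamp policies.

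**Definition 2.** A class of histories is *hereditary* if it is closed under nonempty subsequences and injective renaming of values. A *monitor* for a policy on such a class is a deterministic algorithm that reads any history of the class one session at a time, and reports after each session whether the prefix read so far satisfies the policy.

Time is measured on a RAM with $\Theta(\log n)$-bit words, each value occupying one word. An operation on a dictionary indexed by values counts as one step; hashing provides this in expected amortised constant time. The policy and the class are fixed, and constants may depend on both.

**Definition 3.** A history *contains the permutation* $\pi$ of $\{1,\dots,k\}$ if there are distinct values $c_1,\dots,c_k$ and positions
$$i_1<\dots<i_k<j_1<\dots<j_k$$
such that each $c_s$ occurs in both $h_{i_s}$ and $h_{j_{\pi(s)}}$. It *contains an $m$-cycle* if it has a subsequence $(S_1\cdots S_m)^m$ with $S_1,\dots,S_m$ distinct sessions.

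A class *avoids a permutation* if, for some $\pi$, none of its histories contains $\pi$. It *avoids a cycle* if, for some $m$, none of its histories contains an $m$-cycle.

A class that avoids a permutation of size $k$ also avoids a cycle. Indeed, for large $m$, an $m$-cycle has $k$ values that each occur in each of $2k$ rounds, so it contains every permutation of size $k$.

We write $\equiv_r$ for agreement on all first-order sentences of quantifier depth at most $r$.

## 3 Some example classes

**Queues.** Suppose that each item occurs in at most two sessions, one for payment and one for posting, and waits in one of $q$ first-in first-out queues. These histories avoid the decreasing permutation of size $q+1$, however long the queues become. With $q$ stacks they avoid the increasing one. Tests that involve a single session, such as whether a price exceeds 200 dollars, can be recorded as additional events.

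**Nested and concurrent tasks.** Suppose that each session names the running task, and that a task resumes only when those that interrupted it have ended. A task may resume any number of times, but the pattern $abab$ never occurs, so the increasing permutation of size two is avoided. If instead tasks interleave freely but at most $q$ are unfinished at any time, every permutation of size $q+1$ is avoided.

**Posting in any order.** If the only constraint is that each value occurs in at most two sessions, every permutation occurs. A cycle is still avoided, since a session containing a value cannot occur three times.

**Slowly changing databases.** Let sessions be database states of any size, and suppose that each fact changes its truth value at most $q$ times. This class is hereditary, is closed under restriction, and avoids the $(q+2)$-cycle.

**Returning customers.** If any number of customers may repeat the same action in any order, all cycles occur.

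## 4 Monitoring in constant time

**Theorem 4.** *Let $\mathcal C$ be a hereditary class of bounded width.*

*(a) If $\mathcal C$ avoids a permutation, then every timestamp policy has a monitor on $\mathcal C$ that handles the first $n$ sessions in total time $O(n)$, for every $n$, and uses $O(d+1)$ words of memory.*

*(b) Otherwise, assuming the Exponential Time Hypothesis, for every $c$ there is a $PTLTL^{FO}$ policy that has no monitor on $\mathcal C$ with total time $O(n^c)$.*

We describe the monitor of part (a). Fix an avoided permutation $\pi$, a bound $w\ge1$ on the width, and a policy $\varphi$ of quantifier depth at most $r$, where $r\ge1$.

**Blocks and arcs.** Number the values of each session, and call these numbers its *slots*. The *origin* of a slot is the position and slot at which its value first occurs. There is a *link* from position $i$ to position $i'\le i$ if some slot of $i$ has its origin at $i'$.

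Consider a partition of the positions into intervals, called *blocks*. There is an *arc* from block $P$ to block $Q$ if some link leads from $P$ to $Q$. We allow $P=Q$.

**Lemma 5.** *There is an integer $\kappa\ge1$ such that, in any history avoiding $\pi$, every partition into $p$ blocks has at most $\kappa p$ arcs.*

**A hierarchy of partitions.** The monitor keeps partitions at levels $0,\dots,L$, each refining the next, starting with $L=1$. Level $0$ consists of singletons, and level $L$ has one block. The *children* of a block are the blocks it contains one level down. A *cut* is a boundary between consecutive blocks of a level.

Put $\delta=\max(w,40\kappa)$. A *hub* is a singleton block with more than $\delta$ incoming arcs. A non-singleton block is *overloaded* if it has a hub as a child, more than $4\delta$ children, more than $4\delta$ outgoing arcs, or more than $4\delta$ incoming arcs.

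A new position becomes a block at level $0$ and joins the last block at every other level. Then, as long as there is an overloaded block, we take one, $P$, at the lowest possible level $j$. We add a new top level if $j=L$, and apply the first applicable repair.

1. If there is a hub among the first $4\delta$ children of $P$, cut $P$ just before and just after the first such hub, making it a block of level $j$.
2. If $P$ has more than $4\delta$ children, cut it after the first $2\delta$.
3. If $P$ has more than $4\delta$ outgoing (or incoming) arcs, cut it after the shortest prefix that has links to (or from) at least $\delta$ blocks of level $j$. Make the same cut at all lower levels.

A repair can overload other blocks, both above and below it. The next lemma shows that these cascades are cheap in total.

**Lemma 6.** *At all times $L\le1+\log_2n$, and level $j$ has $O(n/2^j)$ blocks and arcs. The repairs terminate, and the hierarchy can be maintained in total time $O(n)$.*

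**Types.** The *form* of a session is the result of replacing its values by their slots. We view a history as a structure on its positions. It has the order, a predicate for each form, and relations $i\sim_{\alpha\beta}i'$ stating that slot $\alpha$ of $i$ and slot $\beta$ of $i'$ hold the same value. Representing each data variable by a position and a slot turns $\varphi$ into a sentence of depth at most $r$ about this structure.

Suppose that no block is overloaded. On each level, call $P$ and $Q$ *adjacent* if there is an arc between them whose target is not a singleton. This graph has degree at most $8\delta$. Let $B(P)$ be the ball of radius $\rho=2^{r+1}$ around $P$.

Arcs into singletons are recorded differently. A position in $P$ has the *mark* $(\alpha,k,\beta)$ if the origin of its slot $\alpha$ is slot $\beta$ of the $k$-th singleton, from the left, among the targets of arcs from $P$.

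For a set $X$ of blocks of one level, let $M(X)$ be the substructure on their union, expanded by the marks and, for each $k$, a predicate for the $k$-th block of $X$. The *type* of $P$ is the $\equiv_r$-class of $M(B(P))$. There are finitely many types, and the type of the top block determines the verdict.

Let $P$ lie above level $0$, and let $X$ be the set of children of blocks in $B(P)$. Take the blocks of $B(P)$, the blocks of $B(Q)$ for $Q\in X$, and the targets of arcs leaving any of these. The *diagram* of $P$ describes this collection up to isomorphism. It records which block is $P$, which of the two levels each block lies on, the left-to-right order, the arcs, the child relation, and which blocks are singletons. It has bounded size and can be computed in constant time.

**Lemma 7.** *The type of $P$ is determined by its diagram and the types of the blocks in $X$.*

**Deferred evaluation.** Lemma 7 gives a finite table for computing types from the bottom up. Using it at every level after every session would take logarithmic time, since the new position belongs to a block at every level.

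Call a block *active* if it lies in the ball around the last block of its level. The monitor keeps the types of inactive blocks up to date. For each level $j$, it also keeps a table $T_j$ that gives the verdict *as a function of the types of the active blocks of that level*. These types may change with every session, but $T_j$ changes only $O(n/2^j)$ times in all.

**Lemma 8.** *The verdicts for the first $n$ sessions can be produced online in total time $O(n)$.*

To make the memory independent of $n$, the monitor occasionally discards sessions and rebuilds its hierarchy.

**Lemma 9.** *There is a constant $K$ with the following property. From any history $h$ avoiding $\pi$, one can compute in linear time a subsequence $h'$ of length at most $K(d+1)$ such that $hu$ and $h'u$ agree on $\varphi$ for every list $u$ of sessions.*

Some sessions are necessarily more expensive than others.

**Proposition 10.** *There are a hereditary class of width one that avoids a permutation, and a timestamp policy, for which no monitor has worst-case time $o(\log\log n)$ per session.*

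## 5 Memory and expressive completeness

In this section, memory means the number of bits kept between sessions, apart from a list of the values seen. Write $\exp_0(d)=d$ and $\exp_{k+1}(d)=2^{\exp_k(d)}$.

**Theorem 11.** *Let $\mathcal C$ be a hereditary class that has bounded width or is closed under restriction. The following are equivalent.*

1. *$\mathcal C$ avoids a cycle.*
2. *Every timestamp policy is equivalent on $\mathcal C$ to a $PTLTL^{FO+}$ policy.*
3. *Every timestamp policy has a monitor on $\mathcal C$ with memory polynomial in $d$.*
4. *There is a $k$ such that every timestamp policy has a monitor on $\mathcal C$ with memory $O(\exp_k(d))$.*

Temporal logic can remember values but not positions, and a history may have far more positions than can be named by short tuples of values. When a cycle is avoided, however, every interval with many distinct sessions contains a position that does have such a name. Between these positions the alphabet is bounded, and boundedly many representatives suffice for a given policy. Quantification over time can then be replaced by quantification over data. Conversely, long cycles allow a history to list sets of sets of sessions, nested to any fixed depth, and a monitor may have to remember which sets were listed.

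Theorems 4 and 11 combine into one classification.

**Corollary 12.** *Every hereditary class of bounded width falls under exactly one row below. The entries concern all timestamp policies, and those marked $\dagger$ assume the Exponential Time Hypothesis.*

| Class | Amortised time per session | Memory | $PTLTL^{FO+}$ complete? |
|---|---|---|---|
| Avoids a permutation | constant | $O(d+1)$ words | yes |
| Avoids a cycle, but no permutation | no common polynomial bound$^\dagger$ | polynomial in $d$ | yes |
| Avoids no cycle | no common polynomial bound$^\dagger$ | no common elementary bound | no |

## 6 Conclusions and related work

We have classified hereditary classes of bounded width by the time and memory needed to monitor first-order policies, and by whether guarded temporal logic expresses all of them. The classification concerns classes of histories, so a particular policy may be easy on a hard class. The constants involve the number of first-order types and are very large. We have not treated the arithmetic or the counting quantifier of [3], nor monitoring time for sessions of unbounded width.

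Polynomial memory for past-time formulae is due to Chomicki [13] and underlies the monitors of Basin et al. [2]. Independence of the length of the trace is discussed by Bauer, Küster and Vegliach [4]. Toman [25] showed that histories can be shortened for any fixed timestamp query, to a size that depends on the query and the number of values. Abiteboul, Herr and Van den Bussche [1], and Toman and Niwiński [26], separated temporal logic from timestamp logic. Theorem 11 locates the boundary of that separation for the past-time language. Its lower bound combines the communication argument of [1] with nested encodings of the kind used by Frick and Grohe [15]. Histories avoiding a cycle are instances of generalised Davenport–Schinzel sequences [21].

The algorithmic use of the Marcus–Tardos theorem [23] goes back to Guillemot and Marx [18]. It led to linear-time first-order model checking for structures given with a decomposition of bounded twin-width [8]. For hereditary classes of ordered graphs, bounded twin-width is the limit of tractable static model checking [7]. Theorem 4(b) is a counterpart of that lower bound, and its encoding resembles those for permutation patterns with adjacency constraints [11]. Lemma 7 adapts the local types of Gajarský et al. [17]. The new ingredients of Theorem 4(a) are the online maintenance of the hierarchy in linear total time and the deferred evaluation.

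Constant update time for first-order queries is known for databases of bounded degree [6], and for updates supported by a fixed graph from a class of bounded expansion [14]. Neither covers histories, which carry a linear order and acquire links that are not known in advance. For the difficulty of edge insertions in sparse graphs, see [10]. The dynamic structure of [9] stores matrices of bounded twin-width but does not maintain logical properties. Berendsohn, Kozma and Opler [5] obtain constant amortised cost on pattern-avoiding inputs for a different, offline, problem about search trees.

## A Detailed proofs

We use the following standard facts [22]. Over a finite relational signature, $\equiv_r$ has finitely many classes, each definable by a sentence, and is characterised by the $r$-round Ehrenfeucht–Fraïssé game. On words, possibly with distinguished positions, it is preserved by concatenation.

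A history can be read as a word whose letters are sessions. Expanding the data quantifiers of a timestamp formula into conjunctions and disjunctions over $V(h)$ gives a formula about that word, of no greater depth. Hence, for $r\ge1$:

$(\ast)$ Histories with distinguished positions that are $\equiv_r$-equivalent as words have the same values. They satisfy the same timestamp formulae of depth at most $r$ under every assignment to the free data variables.

### Proof of Lemma 5

The Marcus–Tardos theorem [23] states that for each permutation matrix there is a $\kappa$ such that every $p\times p$ zero-one matrix with more than $\kappa p$ ones has a submatrix with ones wherever the permutation matrix has them.

Apply it to the matrix of arcs, with sources as rows. Let $\pi$ have size $k$. For a suitable $\kappa$, more than $\kappa p$ arcs give blocks $P_0<\dots<P_k$ and $Q_1<\dots<Q_{k+1}$ with arcs
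$$P_0\to Q_{k+1},\qquad P_{\pi(s)}\to Q_s\quad(1\le s\le k).$$
Links never lead forwards, so $Q_k<Q_{k+1}\le P_0<P_1$. For each $s\le k$, some value first occurs in $Q_s$ and occurs again in $P_{\pi(s)}$. These values are distinct, so the history contains $\pi$. ∎

### Proof of Lemma 6

*Repair 3 is balanced.* In the direction concerned, each position of $P$ is linked with at most $\delta$ blocks of level $j$. For outgoing links this follows from $w\le\delta$. For incoming links, take the highest level below $j$ at which the position is a singleton block. Its parent is either $P$, to which repairs 1 and 2 do not apply, or a non-singleton block that is not overloaded. So it is not a hub, and the claim follows.

The chosen prefix is therefore linked with fewer than $2\delta$ blocks, and the rest of $P$ with more than $2\delta$. After the cut, both pieces have at least $\delta$ arcs in that direction.

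*Counting cuts.* Let level $j$ have $g_j$ cuts and $e_j$ arcs. Neither number ever decreases, and $e_j\le\kappa(g_j+1)$. For $j\ge1$, consider the three sums
$$\sum_{P\text{ at level }j}\min(\delta,f(P)),$$
where $f$ counts children, outgoing arcs or incoming arcs. No append or cut decreases them, because $\min(\delta,\cdot)$ is monotone and subadditive. They are at most $g_{j-1}+1$, $e_j$ and $e_j$, respectively. Each use of repair 2 or 3 at level $j$ increases one of them by at least $\delta$.

A hub is never the last position, which as a singleton has at most one incoming arc. So a hub remains a hub, and once its parent is a singleton, the parent remains one. Repair 1 is therefore used at most $e_{j-1}/\delta$ times at level $j$, with at most two cuts each time. Repairs at level $j$ have thus made
$$s_j\le\frac{2e_{j-1}+(g_{j-1}+1)+2e_j}{\delta}\le\frac{g_{j-1}+1}{8}$$
cuts at that level. If $s_j>0$ then $g_{j-1}\ge1$, so in all cases $s_j\le g_{j-1}/4$. Every other cut at level $j$ is also a cut at level $j+1$. Hence
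$$g_j\le g_{j+1}+g_{j-1}/4\qquad(1\le j<L).$$

We have $g_L=0$, and this inequality shows that $g_{j+1}\le g_j/2$ implies $g_j\le g_{j-1}/2$. By downward induction the number of cuts at least halves at every level, so $g_j\le n/2^j$.

These bounds hold after every append and every repair. If $L\ge2$ then $g_{L-1}\ge1$, so $L\le1+\log_2n$. The bounds on blocks and arcs follow. Every repair adds a cut, so the repairs terminate.

*Representation.* Each level is a doubly linked list. A block stores its left endpoint, its parent, and its lists of children and of incoming and outgoing arcs, with their lengths. An arc points to the arc between the parents of its ends, and counts the arcs that point to it.

To split a block between two children, create a block for the left piece and move its children there. Then reassign each arc incident with a moved child to the correct arc above it. An old arc gives rise to at most four arcs, reached through temporary pointers from the old one, and these inherit its upward pointer. Update the counts and delete arcs whose count is zero. The time is linear in the number of moved children and their arcs.

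*Cost of repairs.* During a repair at level $j$, lower blocks other than hubs have $O(1)$ arcs. So repair 2 takes constant time. So does repair 1, apart from time linear in the number of arcs of the hub. That extra cost totals $O(e_{j-1})$ at level $j$.

For repair 3, descend from $P$, always entering the child in which the count of linked level-$j$ blocks reaches $\delta$. Stop at a singleton and cut after it. At each level we examine $O(1)$ children, none of them a hub, and follow their $O(1)$ arcs up to level $j$. This takes time $O(j^2)$. The splits are then made from the bottom up, in constant time each.

*Other costs.* For each link of a new position, find its target in the dictionary. Climb from level $0$, creating arcs until an existing one is met. Existence is tested in the bounded outgoing list of the last block. The total cost is $O(n+\sum_je_j)$.

Being overloaded can be tested in constant time. A block can become overloaded only when it is created or split, gains a child, or when it or one of its children gains an arc. On each such occasion we put it on a list for its level. By the estimates above, list $j$ receives $O(n/2^j)$ entries in all. We always test a block from the lowest nonempty list, which is found in time $O(j)$ if it is list $j$. A counter detects when all lists are empty.

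The total time is $\sum_jO\big((j+1)^2n/2^j\big)=O(n)$. ∎

### Proof of Lemma 7

First let $i\in Q$ and $i'\in Q'$, where $Q$ and $Q'$ are at distance greater than two. If slots of $i$ and $i'$ have the same origin, that origin lies in a singleton block. Otherwise $Q$ and $Q'$ would each be equal or adjacent to its block. Thus $i\sim_{\alpha\beta}i'$ holds exactly when the marks for these slots designate the same slot of the same singleton.

Now take two situations with the same diagram and the same types on $X$, and identify corresponding blocks. Distances up to $\rho$ between members of $X$ are the same in both. We give a winning strategy for Duplicator in the $r$-round game on the two versions of $M(X)$.

She divides the pebbles into groups. Each group has a centre $Q\in X$ and is played according to a winning strategy on the two versions of $M(B(Q))$. The block predicates force each answer to lie in the block that Spoiler chose. With $k$ rounds left, she maintains two conditions:

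- pebbled blocks of different groups are at distance greater than $2^{k+1}$;
- each pebbled block is within distance $\rho-2^{k+1}$ of the centre of its group.

If Spoiler plays within distance $2^k$ of a pebbled block, the new pebble joins that group. Otherwise it starts a new group, centred at its own block. The triangle inequality gives both conditions for $k-1$.

At the end, the local strategies preserve all relations within a group, including the marks. Different groups are at distance greater than two. Between them, the order is given by the diagram, and the relations $\sim_{\alpha\beta}$ by the diagram and the marks. So Duplicator wins.

Finally, $M(B(P))$ has the same universe as $M(X)$. A singleton at one level is also a singleton at the level below. Hence the block predicates and marks of $M(B(P))$ are Boolean combinations, fixed by the diagram, of those of $M(X)$. The two versions of $M(B(P))$ are therefore $\equiv_r$-equivalent. ∎

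### Proof of Lemma 8

Types at level $0$ can be computed directly in constant time, since each ball is a single position. Extend the table of Lemma 7 arbitrarily to arguments that never occur.

For $j\ge1$, let $F_j$ map an assignment of types to the active blocks of level $j-1$ to the resulting types of the active blocks of level $j$. It uses that table, the current diagrams and the stored types of inactive blocks. Let $T_L$ read the verdict from the top type, and put
$$T_{j-1}=T_j\circ F_j .$$
Each $T_j$ has bounded size, and $T_{j-1}$ can be computed from $T_j$ in constant time.

A *step* consists of an append and all its repairs. Say that a level *changes* in a step if it is new, gains a cut or an arc, or had a singleton as its last block before the step. Level $0$ always changes. Let $J$ be the highest level that changes. The levels whose last block was a singleton form an initial segment, so $J$ is found in additional time $O(J+1)$.

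*Levels above $J$.* Here the last block grows, but the arcs, the singletons, the set of active blocks and the marks of old positions stay the same. So the types of inactive blocks stay the same. It follows that $F_j$ is unchanged for $j\ge J+2$, and $T_j$ is unchanged for $j\ge J+1$.

*Levels up to $J$.* Call a block *fresh* if it is last in its level or was produced by splitting a block during this step. Call it *touched* if it is fresh or has an arc to or from a fresh block. An untouched block has the same positions, marks and adjacent blocks as before. Hence a block whose new ball contains no touched block has the same ball and the same type as before.

For $j=0,\dots,J$ in turn, recompute the types of the blocks that were active before the step, and of all blocks within distance $\rho$ of a touched block. All types at level $j$ are then correct, as required for level $j+1$. Next recompute $T_J,\dots,T_0$. Output the value of $T_0$ on the type of the new singleton.

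*Cost.* Each step costs $O(J+1)$, plus time linear in the number of blocks produced by splits and their arcs. Such a block has $O(1)$ arcs unless it is a singleton other than the last position. A singleton of that kind is never fresh again. So this second cost totals $O(g_j+e_j)$ at level $j$.

For $j\ge1$, after the first session, the last block becomes a singleton only through a cut. Level $j$ therefore changes in $O(1+g_j+e_j)=O(n/2^j)$ steps. The first cost thus totals $\sum_jO\big((j+1)n/2^j\big)=O(n)$. Together with Lemma 6, this proves the claim. ∎

### Proof of Lemma 9

Divide $h$ from left to right into segments, closing a segment as soon as it has at least $2\kappa w$ values. Suppose that $b$ segments are closed. Refine this partition by making every position that holds a first occurrence a singleton. There are then at most $b+1+2d$ blocks.

The values of a closed segment originate in at least $2\kappa$ different singletons, so at least $2\kappa$ arcs start in that segment. Lemma 5 gives $2\kappa b\le\kappa(b+1+2d)$, that is, $b\le2d+1$.

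Each segment has fewer than $2\kappa w+w$ values, and is therefore a word over a bounded alphabet of sessions. Scan it with the finite automaton whose states are the $\equiv_r$-classes of such words, deleting each loop of the run as it is completed. This yields an $\equiv_r$-equivalent subsequence of bounded length. Let $h'$ be the concatenation of these subsequences. Then $h'u\equiv_r hu$ as words, and $(\ast)$ applies. ∎

### Proof of Theorem 4(a)

Run the monitor of Lemma 8 on a stored log, to which each incoming session is appended. Whenever the log becomes longer than $2K(d+1)$, shorten it by Lemma 9 and restart the monitor on the result. The log is always a subsequence of the true history, so it avoids $\pi$, and it gives the same verdicts.

The work between two restarts, including the rebuilding and the next shortening, is linear in the length that the log reaches. Each shortening discards at least half the log, and no session is discarded twice. So the total time is $O(n)$. The memory is linear in the length of the log, which is $O(d+1)$. ∎

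### Proof of Theorem 4(b)

*Uniform histories for all permutations.* A *realisation* of a permutation $\sigma$ of size $k$ is a history $u_1\cdots u_kv_1\cdots v_k\in\mathcal C$ with distinct values $c_s$ occurring in $u_s$ and $v_{\sigma(s)}$. Every permutation has one, since $\mathcal C$ is hereditary.

Call $(u_s,v_{\sigma(s)})$ a *point*. List its values without repetition, starting with $c_s$, as a tuple of length at most $2w$. Its *shape* is obtained by replacing each value by its coordinate in the tuple. There are finitely many shapes. Deleting points from a realisation gives a realisation of the corresponding subpermutation.

Let $\sigma[\tau]$ be obtained by replacing each point of $\sigma$ by a copy of $\tau$ that is contiguous in both orders. Any red-blue colouring of $\sigma[\tau]$ has a blue copy of $\tau$ or a red copy of $\sigma$. Put $\tau^{(1)}=\tau$ and $\tau^{(q)}=\tau[\tau^{(q-1)}]$. By induction, every $q$-colouring of $\tau^{(q)}$ has a monochromatic copy of $\tau$.

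For a shape $f$ and a set $I$ of its coordinates, an *$(f,I)$-realisation* is one in which all points have shape $f$ and their tuples agree on $I$. Call $(f,I)$ *universal* if every permutation has such a realisation.

Some $(f,\emptyset)$ is universal. Otherwise, take $\tau$ containing a counterexample for each shape, and colour a realisation of $\tau^{(q)}$ by shapes, where $q$ is the number of shapes. A monochromatic copy of $\tau$ gives a contradiction.

Choose a universal $(f,I)$ with $I$ maximal. Then $1\notin I$. By maximality there is a permutation $\tau$ that has no $(f,I\cup\{i\})$-realisation for any $i\notin I$.

Given $\sigma$ of size $k$, put $q=4w^2k$ and take an $(f,I)$-realisation of $\sigma[\tau^{(q)}]$. From each copy of $\tau^{(q)}$ in turn, choose a point whose coordinates outside $I$ hold no value of a previously chosen point. If this were impossible, we could colour each point of that copy by an offending coordinate and its value, using at most $q$ colours. A monochromatic copy of $\tau$ would contradict the choice of $\tau$.

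We obtain a realisation $h_\sigma$ in which the values at coordinates in $I$ are common to all points, and every other value belongs to just one point. It is determined by $f$, $I$ and $\sigma$ up to renaming. So we can construct $h_\sigma\in\mathcal C$ in linear time.

Let $\mathit{pair}(i,j)$ say that $i<j$ and that some value occurs in sessions $i$ and $j$ but not in session $j-1$. Each common value occupies an interval of positions, so it cannot be a witness. Hence $\mathit{pair}$ relates exactly the two sessions of each point, provided that the last point in the first order is not the first in the second.

*Encoding a graph.* Let $G$ have vertices $1,\dots,\nu$, and add an isolated vertex $\nu+1$. We use points $A_v,B_v$ for each vertex $v$, a point $(v,e)$ for each end $v$ of each edge $e$, and some separators.

- The first order lists, for each $v$ in turn, $A_v$, the points $(v,e)$, and $B_v$. It ends with all the separators.
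- The second order lists a triple $A_v,B_v,z$ for each vertex, and a triple $(v,e),(u,e),z$ for each edge $e=uv$ with $u<v$. Each $z$ is a new separator.

The proviso above holds. Identify points with their positions in the first half of $h_\sigma$. Write $x\leadsto y$ for $\exists j\,(\mathit{pair}(x,j)\wedge\mathit{pair}(y,j+1))$, which says that $y$ immediately follows $x$ in the second order.

For $k\ge2$, let $\psi_k$ say that there are
$$x_1<y_1<\dots<x_{k+1}<y_{k+1}\quad\text{with } x_s\leadsto y_s\text{ for all }s,$$
and that for all $s<t\le k$ there are $x,y$ with $x_t<x<y_t$, $x_s<y<y_s$ and $x\leadsto y$.

If $x\leadsto y$ and $x<y$, then $x$ is not a separator. So no point up to $x_{k+1}$ is a separator, and $(x_s,y_s)$ has the form $(A_v,B_v)$ for each $s\le k$. The remaining conditions say that these $k$ vertices are pairwise adjacent. Conversely, a $k$-clique and the added vertex provide witnesses. Thus $h_\sigma\models\psi_k$ exactly when $G$ has a $k$-clique.

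To write $\psi_k$ in $PTLTL^{FO}$, take a disjunction over the possible orderings of the boundedly many positions it mentions. Reach the latest by $\mathbf F^{-1}$. Visit the others from right to left, using $\mathbf X^{-1}$ where adjacency is required and $\mathbf X^{-1}\mathbf F^{-1}$ elsewhere. The witness of $\mathit{pair}(i,j)$ is bound by a guarded quantifier at $j$. Its absence at $j-1$ and its presence at $i$ are tested by guarded quantifiers and equality.

The history has length $O(\nu^2)$. Monitors with total time $O(n^c)$ for all $\psi_k$ would thus decide $k$-Clique in time $O(\nu^{2c+2})$ for every $k$. Under the Exponential Time Hypothesis, no exponent independent of $k$ is possible [12]. ∎

### Proof of Proposition 10

Consider storing $m$ keys from $\{1,\dots,m^2\}$, each coloured red or blue, so as to report the colour of the largest key not exceeding a query. Pătraşcu and Thorup [24] show that, with $m\log^{O(1)}m$ cells of $O(\log m)$ bits, this needs $\Omega(\log\log m)$ cell probes in the worst case.

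Take histories with one event per session, consisting of $\mathit{new}(1),\dots,\mathit{new}(m^2)$, then $\mathit{red}(x)$ or $\mathit{blue}(x)$ for the keys in increasing order, and then $\mathit{ask}(y)$. Their values form three increasing runs. A sequence $c_1c_2c_3c_4c_4c_3c_2c_1$ with distinct $c_i$ has three descents, so it is not a subsequence. The hereditary class generated by these histories therefore avoids the decreasing permutation of size four. A timestamp policy can say that the answer is red, comparing values by the positions of their $\mathit{new}$ events.

Suppose that a monitor takes time $o(\log\log n)$ on every session. Its state after the $\mathit{new}$ events is independent of the keys, so a cell-probe query algorithm may know that state for free. Store the $o(m\log\log m)$ cells changed by the next $m$ sessions in a perfect hash table of linear size. A query then simulates the last session with $o(\log\log m)$ probes, a contradiction. ∎

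### Proof of Theorem 11

**(1) implies (2).** Suppose that $\mathcal C$ contains no $m$-cycle, with $m\ge2$. Let $\varphi$ have depth at most $r$, where $r\ge1$, and let $a\ge1$ bound the arities of the predicates.

*Tests.* There is a finite set of $PTLTL^{FO}$ formulae without temporal operators, whose instances by values of $h$ we call *tests*, with the following property. For any $k\le m$ distinct sessions $S_1,\dots,S_k$ of any $h\in\mathcal C$, there are tests $\theta_1,\dots,\theta_k$ such that:

- $S_i$ passes $\theta_i$, and no session passes two of them;
- if $k=m$, no subsequence of $h$ passes the tests $(\theta_1\cdots\theta_m)^m$ in turn.

For bounded width, let $\theta_i$ say that the current session is exactly $S_i$. For a class closed under restriction, choose an event distinguishing each pair of the sessions. Let $A$ be the set of their arguments, so that $|A|\le am^2$. Let $\theta_i$ be the conjunction of literals saying that the current session restricts to $S_i|A$. The second condition holds because $h|A$ has no $m$-cycle.

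Call a formula *plain* if it quantifies only over time, and its atoms are comparisons of times, equalities of data variables, or statements that a $PTLTL^{FO}$ formula without temporal operators holds at a time $t$.

We use Kamp's theorem in the following form [20, 16]. On nonempty finite words, every first-order sentence with order and unary predicates is equivalent to a propositional formula with $\mathbf X^{-1}$ and $\mathbf S$, evaluated at the last position. Treating data variables as parameters, it shows that every plain formula without free time variables is equivalent to a $PTLTL^{FO}$ formula at the last position.

*Landmarks.* Given $m$ tests, match $\theta_1,\dots,\theta_m,\theta_1,\dots$ greedily from the start of $h$, always taking the first later position that passes the next test. A *landmark* is any of the first $m^2$ positions matched for some $m$-tuple of tests. Each landmark is defined by one of finitely many plain formulae, with parameters in $V(h)$.

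Every interval containing $m$ distinct sessions contains a landmark. To see this, take tests for those sessions. Their greedy match has fewer than $m^2$ positions, so all of them are landmarks. Whichever test is awaited at the start of the interval is passed within it.

*Naming witnesses.* For every $k$ there is a finite set $\mathcal N_k$ of plain formulae with the following property. Given $h\in\mathcal C$, positions $\vec t=(t_1,\dots,t_k)$ and a position $t$, there are $\lambda\in\mathcal N_k$ and values $\vec c$ of $h$ such that $\lambda(\vec t,t',\vec c)$ has a unique solution $t'$, and
$$(h,\vec t,t')\equiv_r(h,\vec t,t)\quad\text{as words}.$$

If $t$ is a landmark, take $t'=t$. Otherwise let $U$ be the maximal interval around $t$ without landmarks. It is delimited by landmarks or by the ends of $h$, and it has fewer than $m$ distinct sessions. Tests for these sessions identify it with a word over at most $m-1$ letters.

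Distinguish in this word those $t_i$ that lie in $U$. Let $t'$ be the first position of $U$ that, when distinguished as well, gives the same $\equiv_r$-class as $t$ does. Preservation under concatenation gives the displayed equivalence. There are finitely many such classes, each definable, and finitely many formulae for the landmarks and the tests. This proves the claim. By asking for the least solution, we may assume that each $\lambda$ has at most one solution for any choice of its other arguments.

*The translation.* We translate a subformula $\chi$ in the scope of time variables $t_1,\dots,t_k$, relative to a choice of $\lambda_i\in\mathcal N_{i-1}$ for $i\le k$. Put
$$D_k=\bigwedge_{i\le k}\lambda_i(t_1,\dots,t_i,\vec z_i),$$
where the $\vec z_i$ are fresh, possibly empty, tuples of data variables. For an atom, let $\chi^*=\exists t_1\cdots t_k\,(D_k\wedge\chi)$. The translation commutes with Boolean connectives and data quantifiers, and
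$$(\exists t_{k+1}\,\chi)^*=\bigvee_{\lambda_{k+1}\in\mathcal N_k}\exists\vec z_{k+1}\,\big((\exists t_1\cdots t_{k+1}\,D_{k+1})\wedge\chi^*\big).$$

By induction, whenever $D_k$ has a solution $\vec t$, which is then unique, $\chi^*$ holds exactly when $\chi(\vec t)$ does. In the case of a time quantifier, $(\ast)$ lets us replace any witness by a named one.

The sentence $\varphi^*$ is built by Boolean connectives and data quantifiers from plain formulae without free time variables. Replace each of these by its temporal equivalent. The remaining quantifiers are evaluated at the last position, where they range over $V(h)$. The result is the required $PTLTL^{FO+}$ policy.

**(2) implies (3).** This is the construction of [13]. For a temporal policy with $v$ variables, store the current truth value of every subformula under every assignment into $V(h)$ together with $v$ placeholders for unseen values. Unseen values are interchangeable, so the table can be extended to the values of a new session. It is then updated by induction on subformulae, using
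$$\psi\,\mathbf S\,\psi'\equiv\psi'\vee(\psi\wedge\mathbf X^{-1}(\psi\,\mathbf S\,\psi')).$$
The table has $O((d+v)^v)$ bits.

**(3) implies (4).** Take $k=1$.

**(4) implies (1).** Suppose that $\mathcal C$ avoids no cycle, and fix $m$. From an $M$-cycle with $M\ge m$, keep only $m$ of the distinct sessions. If the width is unbounded, restrict to at most $am^2$ values that keep them distinct. After renaming, their values lie in $\{1,\dots,bm^2\}$, where $b$ depends only on $\mathcal C$. One tuple $S_1,\dots,S_m$ then arises for infinitely many $M$. Hence *every* nonempty word over these sessions belongs to $\mathcal C$.

Fix $k\ge1$ and let $m\ge k+2$. The *objects of rank $0$* are $S_{k+1},\dots,S_m$, and each is its own code. For $1\le i\le k$, an object of rank $i$ is a nonempty set of objects of rank $i-1$. Its code lists the codes of its members, in any order, followed by $S_i$. The numbers of objects satisfy
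$$N_0=m-k,\qquad N_i=2^{N_{i-1}}-1.$$

Consider histories consisting of the header $S_1\cdots S_k$ followed by codes of objects of rank $k$. Equality of sessions is expressible by a timestamp formula. By comparison with the header, so is the rank of the code that ends at a given position.

Represent an object by the last position of its code. The members of an object of rank $i$ ending at $t$ are then the positions $s<t$ of rank $i-1$ with none of $S_i,\dots,S_k$ strictly between $s$ and $t$. Two objects of positive rank are equal when every member of either equals a member of the other. By induction on rank, equality of objects is expressible by a formula independent of $m$. Let $\varphi_k$ say that the last object of rank $k$ equals an earlier one.

There are $2^{N_k}$ sets of objects of rank $k$ that a prefix can list. Prefixes listing different sets are separated by appending the code of an object in their symmetric difference. A monitor for $\varphi_k$ must therefore reach $2^{N_k}$ different states on histories with values in $\{1,\dots,bm^2\}$. Allowing for its list of values, it needs at least $N_k-O(m^2\log m)$ bits on one of them.

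For any fixed $\ell$, with $k=\ell+3$, this exceeds every constant multiple of $\exp_\ell(bm^2)$ once $m$ is large. So (4) fails. ∎
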